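\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\T}{\mathsf T}
\newcommand{\B}{\mathcal B}
\newcommand{\Id}{\mathrm I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Poisson Structure of the Rectifier Loss at the Floor of a Basin and the Failure of
Influence Functions}
\author{Claude}
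\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training loss of a rectifier network has a kink wherever a unit switches on one of the
$n$ samples. A kink changes the slope by order $1/n$. This is negligible on the walls of a
basin, but not on its floor, where the slope is equally small. We determine the shape of the
floor for networks of any depth, with cross-entropy or squared loss. Near a nondegenerate
critical point of the population loss, the critical points of the training loss form a
cluster of diameter of order $1/n$. Magnified to this scale, the loss converges in law,
together with all these points, to a quadratic function creased along a Poisson process of
hyperplanes. The mean number of critical points of each index is a coefficient of an explicit
determinant. For a well-specified model, the limit has $\det(\Id+H^{-1}M)$ local minima on
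average, where $H$ is the Hessian and $M$ is the curvature carried by the concave kinks. We
also characterize the population saddles that hold local minima of the training loss.
Finally, we find the limit law of the displacement of the minimizer when one sample is
deleted. The influence function gives only its conditional mean. For a teacher network with
$D$ Gaussian inputs, at any positive noise level, it predicts a displacement of order
$D^{1/2}/n$, whereas the true displacement is at least of order $D^{3/4}/n$ with probability
bounded away from zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gerek \cite{gerek} asked whether the loss of a rectifier network is a lower envelope of
cones, with creases across which the slope jumps by as much as its own size. The answer given
there concerns almost every line in parameter space, and it is negative because a single
sample has weight $1/n$. That argument compares a kink with the slope of a wall, so it leaves
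out the floor of the basin, where the slope vanishes. Yet the floor is where training ends.
Its shape decides whether a basin that looks single has a single minimum, whether a saddle can
stop descent, and how the trained point responds to a change of the data.

For smooth losses these questions have simple answers. With enough samples, a nondegenerate
critical point of the population loss has exactly one empirical counterpart, of the same index
\cite{mei}, and the influence function predicts the effect of deleting a sample
\cite{giordano,koh}. One might expect the same of rectifier networks, whose kinks shrink as
$n$ grows. However, the kinks also become denser. Over a distance $1/n$, a segment meets about
one kink of size $1/n$, and the curvature changes the slope by $1/n$ as well. The two effects
stay in balance at every sample size. We identify the random function that results from this
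balance and use it to answer the three questions.

\subsection{Main results}
\label{sec:results}

Let $\theta^\ast$ be a nondegenerate critical point of the population loss of a network with
a fixed number of parameters. Its Hessian splits as $H=H_0+M_+-M_-$, where $H_0$ is the mean
Hessian with the activations held fixed, and $M_+$ and $M_-$ come from the convex and concave
kinks (\cref{prop:hessian}). \Cref{thm:limit} states that
\begin{equation*}
u\mapsto n^2\bigl[L_n(\hat\theta_n+u/n)-L_n(\hat\theta_n)\bigr]
\end{equation*}
converges in law, where $L_n$ is the training loss and $\hat\theta_n$ is its lowest critical
point near $\theta^\ast$. The convergence includes every critical point in a fixed
neighbourhood of $\theta^\ast$, with its index.

When $H_0$ is positive semidefinite, \cref{thm:count} gives the numbers $N_i$ of critical
points of index $i$ in the limit through
\begin{equation*}
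\sum_i\E N_i\,\beta^i=\frac{\det(H_0+M_++\beta M_-)}{|\det H|}.
\end{equation*}
For any $H_0$, the training loss has a local minimum near $\theta^\ast$ with positive limiting
probability if and only if $H_0$ is positive definite on the kernel of $M_+$. For one hidden
layer with nonzero output weights and noisy labels, this holds at every nondegenerate saddle,
whatever its index (\cref{cor:saddle}).

\Cref{thm:loo} gives the limit law of the displacement of the minimizer when a sample is
deleted, and identifies the influence function as its conditional mean. \Cref{thm:chaos} shows
that in high dimension the fluctuation is much larger than this mean. Deleting a sample pushes
the minimizer across the concave kinks of many other samples, and each crossing pushes it
further. With $D$ Gaussian inputs, the influence function accounts for a fraction
$O(D^{-1/2})$ of the mean square of the limiting displacement. This happens although the model
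is well specified, the Hessian is well conditioned, the minimization is exact and $n$ tends to
infinity before $D$.

\subsection{Related work and notation}
\label{sec:related}

The first related line of work compares empirical and population landscapes. For smooth
losses, the correspondence of \cite{mei} is complemented by Kac--Rice computations with $n$
proportional to the dimension \cite{maillard,montanari}. For rectifiers, corners of the
empirical loss \cite{jin} and nondifferentiable local minima \cite{laurent} are known
phenomena. The closest result is that of Wang, D\'iaz and Jiang \cite{wang}. They prove that
robust phase retrieval has sharp local minima near a sphere of population saddles, with
probability asymptotically at least $0.136$. They pair a Kac--Rice formula with a local limit
theorem, and so do we. Their result is a lower bound for one model with degenerate saddles,
while ours is a complete limit law at nondegenerate critical points of general networks.
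Neither contains the other.

The second line concerns influence functions \cite{koh}, which are often inaccurate in deep
networks \cite{bae,basu}. The role of the linear regions is left open in \cite{basu}, and
\cite{ghosal} suggests that the discontinuous derivative of the rectifier spoils the
infinitesimal jackknife. The failure of the jackknife for the median, by a random factor of
order one, is the classical convex example \cite{efron}. The diverging factor of
\cref{thm:chaos} is caused by concave kinks. The third line is the physics of pinned systems,
from which we borrow the invariance of a random landscape under tilts \cite{balents} and the
idea of counting nearly unstable elements \cite{muller}.

We write $\|\cdot\|$ for the Euclidean and operator norms and $t_\pm=\max(\pm t,0)$. The symbol
$\partial$ denotes the Clarke subdifferential, and a point is critical if this set contains
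zero. Constants $C$ may change from line to line. We use two standard tools. Rosenthal's
inequality bounds the $2k$-th moment of a sum of independent centred variables $X_i$ by
$C_k[(\sum\E X_i^2)^k+\sum\E X_i^{2k}]$, and it holds likewise for Poisson sums. The Mecke
formula \cite[Chapter 4]{last} computes the mean of a sum over ordered $k$-tuples of distinct
points of a Poisson process by adding $k$ points to the process and integrating them against
the intensity.

\section{The kinks near a critical point}
\label{sec:kinks}

We first describe what single samples contribute to the loss on a small ball. The network has
finitely many rectified units, listed in the order of computation. The pre-activation
$P_e(x;\theta)$ of a unit $e$ and the output $F(x;\theta)\in\R^K$ are affine in the input
$x\in\R^d$ and the outputs of earlier units, with coefficients that are smooth in
$\theta\in\R^p$. Skip connections are thus allowed. The vector $\theta$ may be a coordinate on
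a slice, or on the whole weight space after normalizing each unit to remove the rescaling
symmetry. For a pattern $\sigma$, which replaces each rectification by the identity or by zero,
the resulting pre-activation $P^\sigma_e$ is affine in $x$ and smooth in $\theta$.

Let $\ell$ be softmax cross-entropy or $\frac12\|F-y\|^2$. For independent copies $z_i$ of
$z=(x,y)$, put
\begin{equation*}
f(\theta;z)=\ell(F(x;\theta),y),\qquad L_n(\theta)=\frac1n\sum_{i=1}^nf(\theta;z_i),\qquad
L(\theta)=\E f(\theta;z).
\end{equation*}
We fix $\theta^\ast$ and make two assumptions now and a third below.
\begin{enumerate}
\item[(A1)] The sample $z$ has a density $\rho(x,y)$, continuous in $x$, with
$\rho\le C_k(1+\|z\|)^{-k}$ for every $k$. The reference measure $dy$ is counting measure for
cross-entropy and Lebesgue measure for the squared loss.
\item[(A2)] For each $\sigma$, every $P^\sigma_e$ is either independent of $x$ for all
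$\theta$ and nonzero at $\theta^\ast$, or nonconstant in $x$ at $\theta^\ast$. At
$\theta^\ast$, the functions of the second kind vanish on distinct hyperplanes.
\end{enumerate}
If the weights are free and each unit has its own bias, then (A2) holds at almost every weight
vector. Indeed, $\nabla_xP^\sigma_e$ is polynomial in the weights, and a bias translates the
hyperplane of its unit without moving the earlier ones.

\subsection{One sample}
\label{sec:one}

Let $\sigma$ be a pattern of the units before $e$ for which $P^\sigma_e(\cdot;\theta^\ast)$ is
nonconstant. Let $\Gamma_{e,\sigma}$ be the part of its zero hyperplane on which the earlier
units have nonzero pre-activations and the pattern $\sigma$. By (A2), no other pre-activation
vanishes at almost every $x'\in\Gamma_{e,\sigma}$. At such a point, let
$a=\nabla_\theta P^\sigma_e(x';\theta^\ast)$, and let $c$ be the derivative of the loss of
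$(x',y)$ with respect to the output of the unit $e$. The kink is convex if $c>0$ and concave if
$c<0$. On the disjoint union of the sets of pairs $(x',y)$, we define the kink measure
\begin{equation*}
d\nu=\frac{\rho(x',y)}{\|\nabla_xP^\sigma_e(\cdot;\theta^\ast)\|}\,dx'\,dy,
\end{equation*}
where $dx'$ is surface measure on $\Gamma_{e,\sigma}$. It is finite, and $(c,a)$ has all
moments under it. Put
\begin{equation*}
H_0=\E\nabla^2f(\theta^\ast;z),\qquad M_\pm=\int c_\pm\,aa^\T\,d\nu,\qquad H=H_0+M_+-M_- .
\end{equation*}
A sample switches on a closed ball of parameters if one of its pre-activations vanishes
somewhere on that ball.

\begin{lemma}[Switching samples]\label{lem:one}\leavevmode
\begin{enumerate}
\item[(i)] For every ball of radius $r$ in a fixed neighbourhood of $\theta^\ast$ and every
$k$, we have $\E[(1+\|z\|)^k;\,z\text{ switches}]\le C_kr$.
\item[(ii)] Let $\theta_n\to\theta^\ast$, $r_n\to0$ and $R>0$. The samples that switch on the
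ball of radius $Rr_n$ about $\theta_n$ have coordinates $(s,e,\sigma,x',y)$ in which their law,
divided by $r_n$, converges to $1\{|s|<R\|a\|\}\,ds\,d\nu$, in total variation with any
polynomial weight. For almost every fixed value of the coordinates and large $n$,
\begin{equation*}
r_n^{-1}\bigl[f(\theta_n+r_nu;z)-f(\theta_n;z)\bigr]=\psi_n(u)+c_n(u)\,(\pi_n(u))_+ ,
\end{equation*}
where, in $C^2$ on $\|u\|\le R$, the function $\psi_n$ tends to an affine function, $c_n\to c$
and $\pi_n\to\ip au-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a switching sample, let $e$ be the first unit whose pre-activation vanishes on the ball.
The earlier units have a constant pattern $\sigma$ there. Hence $P^\sigma_e$ is of the second
kind in (A2), and $s=-P^\sigma_e(x;\theta_n)/r_n$ satisfies $|s|\le CR(1+\|x\|)$. Let $x'$ be
the orthogonal projection of $x$ on the zero set of $P^\sigma_e(\cdot;\theta^\ast)$. If the
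ball lies close to $\theta^\ast$, then $\|x-x'\|\le(1+\|x\|)/2$. The map $x\mapsto(x',s)$ is
an affine bijection, with $dx=r_n(\|\nabla_xP^\sigma_e\|^{-1}+o(1))\,dx'\,ds$. The density of
the switching samples, divided by $r_n$, is therefore at most
\begin{equation*}
C_k(1+\|x'\|+\|y\|)^{-k}\,1\{|s|\le CR(1+\|x'\|)\}.
\end{equation*}
This proves (i) and provides the domination for (ii).

For fixed $(x',s)$ we have $x\to x'$. Outside a null set, the sample switches for large $n$,
with the data $(e,\sigma)$, exactly when $x'\in\Gamma_{e,\sigma}$ and $|s|<R\|a\|$. This gives
the convergence of the densities. Near $(x',\theta^\ast)$ the other units keep their
activations, so the loss is a smooth function $\tilde f(\theta,z,o)$ of the parameters, the
sample and the output $o$ of $e$. With $P=P^\sigma_e$, it equals
$\tilde f(\theta,z,0)+P_+\int_0^1\partial_o\tilde f(\theta,z,tP)\,dt$. Rescaling gives the
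stated form.
\end{proof}

\begin{proposition}[The population Hessian]\label{prop:hessian}
As $\theta,\theta'\to\theta^\ast$, we have
$\nabla L(\theta')-\nabla L(\theta)=H(\theta'-\theta)+o(\|\theta'-\theta\|)$.
\end{proposition}

\begin{proof}
Near $\theta^\ast$, the function $f(\cdot;z)$ has an integrable Lipschitz constant and is
almost surely differentiable at any given point, so $\nabla L=\E\nabla f$. Take
$\theta_n\to\theta^\ast$, $r_n\to0$ and unit vectors $u_n\to u$. In
$r_n^{-1}[\nabla L(\theta_n+r_nu_n)-\nabla L(\theta_n)]$, the samples that do not switch
contribute $H_0u$ in the limit. By \cref{lem:one}, the others contribute
$\int c\,a\,(1\{\ip au>s\}-1\{0>s\})\,ds\,d\nu=(M_+-M_-)u$.
\end{proof}

From now on we also assume the following.
\begin{enumerate}
\item[(A3)] We have $\nabla L(\theta^\ast)=0$, the matrix $H$ is invertible, and
$\xi=\nabla f(\theta^\ast;z)$ is nonlattice, that is, $|\E e^{\mathrm i\ip t\xi}|<1$ for all
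$t\ne0$.
\end{enumerate}
\Cref{prop:teacher} verifies the nonlattice condition for well-specified models. Let $\kappa$
be the smallest singular value of $H$. We fix a closed ball $\B$ about $\theta^\ast$, so small
that the error in \cref{prop:hessian} is at most $\kappa\|\theta'-\theta\|/16$ on $\B$ and that
\cref{lem:one}(i) applies on the ball of three times its radius.

\subsection{Many samples}
\label{sec:many}

Beyond a distance of order $1/n$, the kinks average out.

\begin{lemma}[Increments of the gradient]\label{lem:increments}
Let $\theta\in\B$, $I\subseteq\{1,\dots,n\}$ and $S_I=\sum_{i\in I}\nabla f(\theta;z_i)$. There
is a variable $T_I\ge1$, which depends only on the samples in $I$ and has all moments bounded
uniformly in $n$, $I$ and $\theta$, such that
\begin{equation}
\bigl\|\gamma-S_I-|I|\,H(\theta'-\theta)\bigr\|\le\frac\kappa4\max\bigl(T_I,\,n\|\theta'-\theta\|\bigr)
\label{eq:increments}
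\end{equation}
for all $\theta'\in\B$ and all $\gamma\in\sum_{i\in I}\partial f(\theta';z_i)$.
\end{lemma}

\begin{proof}
For $t\ge1$, let $E_t$ be the event that the left side exceeds $\kappa t/8$ at some
$\theta'\in\B$ with $n\|\theta'-\theta\|\le t$. Cover this set by $O(\eta^{-p})$ balls of
radius $\eta t/n$ centred in it. By \cref{lem:one}(i), the oscillation of $\partial f(\cdot;z)$
on the intersection of $\B$ with a ball of radius $r$ has $k$-th moment at most $C_kr$.

On each ball of the cover, the left side is bounded by three terms. The bias of the gradient
increment from $\theta$ to the centre is at most $\kappa t/16$. The sum of the oscillations on
the ball has mean at most $C\eta t$, which is below $\kappa t/32$ for small $\eta$. The third
term is the centred sum of the increments. By Rosenthal's inequality, both sums have $2k$-th
central moment at most $C_kt^k$. Hence $\Prob(E_t)\le C_kt^{-k}$. Let $T_I$ be the least power
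of two such that $E_t$ occurs for no power of two $t\ge T_I$.
\end{proof}

\section{The limit landscape}
\label{sec:landscape}

We now construct the limit. Let $\omega=\{(s_j,c_j,a_j)\}$ be a Poisson process with intensity
$ds\,d\nu$, and put
\begin{equation*}
\Phi_\omega(u)=\frac12u^\T H_0u+\sum_jc_jh_j(u),\qquad
h_j(u)=\bigl(\sgn(s_j)(\ip{a_j}u-s_j)\bigr)_+ .
\end{equation*}
The hinge $h_j$ differs from $(\ip{a_j}u-s_j)_+$ by an affine function. It vanishes on the side
of its hyperplane that contains the origin, so the sum is locally finite. A landscape is a
function $\Phi=\ip g\cdot+\Phi_\omega$, recorded together with its kinks. Let $\M$ be the
infinite measure on landscapes under which $g$ has Lebesgue measure, independently of $\omega$.
It is invariant under the tilts $\Phi\mapsto\Phi-\ip v\cdot$ and the translations
$\tau_b\Phi=\Phi(b+\cdot)-\Phi(b)$.

For a landscape, $\partial\Phi$ denotes the sum of the subdifferentials of its terms. This is
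the Clarke subdifferential wherever the kinks through the point have independent normals. The
proof of \cref{lem:increments} applies to Poisson sums, with no bias. It gives, for every
$\varepsilon>0$, a variable $T_\varepsilon(\omega)$ with all moments such that
\begin{equation}
\|\gamma-Hu\|\le\varepsilon\max(T_\varepsilon,\|u\|)\qquad
\text{for all }u\text{ and all }\gamma\in\partial\Phi_\omega(u).
\label{eq:lln}
\end{equation}

\begin{definition}[Regular critical points]\label{def:regular}
A critical point is regular, with $k$ kinks, if in some $C^2$ coordinates $q$ centred at it
the function equals $\psi(q)+\sum_{j\le k}\epsilon_j[(q_j)_+-\mu_jq_j]$. Here
$\epsilon_j=\pm1$, $0<\mu_j<1$, $\nabla\psi(0)=0$, and the Hessian of $\psi$ in
$q_{k+1},\dots,q_p$ is invertible at $0$. The index is the number of negative eigenvalues of
this Hessian plus the number of signs $\epsilon_j=-1$.
\end{definition}

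A regular critical point is isolated, and it is a local minimum exactly when its index is zero.
For a matrix $A=(a_1,\dots,a_k)$, let
\begin{equation*}
J(A)=\Bigl|\det\begin{pmatrix}H_0&A\\A^\T&0\end{pmatrix}\Bigr| ,
\end{equation*}
which is $|\det H_0|$ for $k=0$. It is nonzero exactly when the $a_j$ are independent and $H_0$
is nondegenerate on their orthogonal complement $A^\perp$. We define a finite measure $Q$ by
adding $k$ kinks through the origin,
\begin{equation}
\begin{split}
\int\phi\,dQ=\sum_{k=0}^p\frac1{k!}\int\!\!\int_{[0,1]^k}
&\E\,\phi\Bigl(\Phi_\omega+\sum_{j=1}^kc_j\bigl[\ip{a_j}\cdot_+-\mu_j\ip{a_j}\cdot\bigr]\Bigr)\\
&\times J(A)\prod_{j=1}^k|c_j|\,d\mu\,d\nu^{\otimes k}.
\end{split}
\label{eq:Q}
\end{equation}

\begin{proposition}[The landscape seen from a critical point]\label{prop:palm}
For every measurable $\phi\ge0$,
\begin{equation}
\int\sum_{b\text{ critical}}\phi(b,\tau_b\Phi)\,d\M=\int\!\!\int\phi(b,\Phi)\,dQ\,db .
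\label{eq:palm}
\end{equation}
Moreover, $\M$-almost every landscape is generic in the following sense. It has finitely many
critical points, their values are distinct, and the kinks through each of them have
$J(A)\prod c_j\ne0$ and multipliers $\mu_j\in(0,1)$. In particular, these points are regular.
\end{proposition}

\begin{proof}
Sort the critical points by the set of kinks on which they lie. By the Mecke formula, a set of
$k$ kinks may be replaced by $k$ added kinks, with the weight $ds\,d\nu^{\otimes k}/k!$. After
a shift of $g$, we may write them as $c_j(\ip{a_j}u-s_j)_+$. Fix $\omega$ and the marks
$(c_j,a_j)$. A point $b$ on no kink of $\omega$ is critical and lies on all the added kinks
exactly when
\begin{equation*}
g=-\nabla\Phi_\omega(b)-\sum_{j=1}^k\mu_jc_ja_j,\qquad s=A^\T b
\qquad\text{for some }\mu\in[0,1]^k .
\end{equation*}
On each cell of $\omega$, the map $(b,\mu)\mapsto(g,s)$ is affine, with absolute determinant
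$J(A)\prod|c_j|$. If the determinant vanishes, the image is a null set, and so is the image of
the boundary of $[0,1]^k$ in any case. Otherwise we change variables from $(g,s)$ to $(b,\mu)$.
The function $\tau_b\Phi$ has the form displayed in \eqref{eq:Q}, with $\omega$ translated by
$b$. Translation preserves the law of $\omega$, which proves \eqref{eq:palm} and the claim on
the kinks.

The critical points are isolated and, by \eqref{eq:lln}, form a compact set, so there are
finitely many. For fixed $\omega$, the regular critical point $b(g)$ on a given face of the
hyperplane arrangement exists for an open set of $g$, and its value has gradient $b(g)$ in $g$.
The difference of the values on two faces therefore has a nonzero gradient, and vanishes only
on a null set.
\end{proof}

Let $\Pi$ be the restriction of $Q/|\det H|$ to the landscapes whose lowest critical point is
the origin. If $b(\Phi)$ denotes the lowest critical point, then \eqref{eq:palm} says that
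\begin{equation}
\bigl(b(\Phi),\tau_{b(\Phi)}\Phi\bigr)\text{ has the distribution }
|\det H|\,db\otimes\Pi\text{ under }\M .
\label{eq:factor}
\end{equation}
A critical point always exists, by \eqref{eq:lln} and Kakutani's theorem for
$u\mapsto u-H^{-1}\partial\Phi(u)$ on a large ball.

\section{The floor of the basin}
\label{sec:floor}

The training loss has its critical points at a distance of order $n^{-1/2}$ from
$\theta^\ast$, and their position depends on all the samples. We show that, seen from there
and at the much finer scale $1/n$, its law tends to $\Pi$.

\subsection{The limit theorem}
\label{sec:limit}

We need a stability lemma and a form of Stone's local limit theorem \cite{stone} for triangular
arrays.

\begin{lemma}[Stability of critical points]\label{lem:stable}
Let $\Phi=\psi+\sum_jc_j(\pi_j)_+$ be a generic landscape on a closed ball, with $\psi$
quadratic, $\pi_j=\ip{a_j}\cdot-s_j$ and no critical point on the boundary. Let
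$\Psi_n=\psi_n+\sum_jc_{n,j}(\pi_{n,j})_+$, where $\psi_n\to\psi$, $c_{n,j}\to c_j$ and
$\pi_{n,j}\to\pi_j$ in $C^2$. For large $n$, the critical points of $\Psi_n$ are regular and
correspond one to one to those of $\Phi$. They converge to them and have the same indices and
kinks.
\end{lemma}

\begin{proof}
At a critical point of $\Psi_n$, we have
$\nabla\psi_n+\sum_j\mu_j\nabla(c_{n,j}\pi_{n,j})=0$ with $\mu_j\in[0,1]$, and
$\mu_j=1\{\pi_{n,j}>0\}$ whenever $\pi_{n,j}\ne0$. Every limit $b$ of such points is thus
critical for $\Phi$. The vectors $c_ja_j$ of the kinks through $b$ are independent, so their
multipliers converge to those of $b$. They eventually lie in $(0,1)$, which forces
$\pi_{n,j}=0$ for these kinks.

These equations and the gradient equation form a square system in the point and the
multipliers. It converges in $C^1$ to an invertible affine system, so for large $n$ it has
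exactly one solution in a fixed neighbourhood of the limiting one. The coordinates
$q_j=|c_{n,j}|\pi_{n,j}$ bring $\Psi_n$ into the form of \cref{def:regular} at this solution,
and the Hessian along $q_1=\dots=q_k=0$ converges to the restriction of $H_0$ to $A^\perp$.
\end{proof}

\begin{lemma}[Local limit]\label{lem:llt}
Let $\xi_n\to\xi$ in law, with bounded third moments and $\sqrt n\,\E\xi_n\to m$, and let $S$
be a sum of $n'\in[n/4,n]$ independent copies of $\xi_n$. For large $n$, the probability that
$S$ lies in any given ball of radius $t\ge1$ is at most $Ct^pn^{-p/2}$. If $n'/n\to1$, then
$n^{p/2}\,\Prob(S\in dg)$ converges vaguely to $\varphi(m)\,dg$, where $\varphi$ is the centred
Gaussian density with the covariance of $\xi$.
\end{lemma}

\begin{proof}
The characteristic functions $\phi_n$ of $\xi_n$ converge locally uniformly. By (A3) and a
Taylor expansion at zero, $|\phi_n(t)|\le e^{-\|t\|^2/C}$ on any fixed compact set for large
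$n$. Let $h$ be an integrable continuous function whose Fourier transform $\hat h$ has compact
support. Then
\begin{equation*}
n^{p/2}\,\E h(S)=(2\pi)^{-p}\int\hat h(t/\sqrt n)\,\phi_n(t/\sqrt n)^{n'}\,dt .
\end{equation*}
The right side is bounded uniformly over the translates of $h$. Taking $h\ge0$ with $h\ge1$ on
the unit ball gives the first claim. If $n'/n\to1$, the right side tends to $\varphi(m)\int h$
by dominated convergence. Such test functions determine vague convergence
\cite[Chapter 10]{breiman}.
\end{proof}

\begin{theorem}[The floor of the basin]\label{thm:limit}
Assume (A1)--(A3). Then $\Pi$ is a probability measure. With probability tending to one, the
critical points of $L_n$ in $\B$ form a finite nonempty set and are all regular. If
$\hat\theta_n$ is the lowest of them, then
\begin{equation*}
\Phi_n(u)=n^2\bigl[L_n(\hat\theta_n+u/n)-L_n(\hat\theta_n)\bigr]
\end{equation*}
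converges in law, uniformly on compact sets, to a landscape $\Phi$ with law $\Pi$. Jointly, the
set of points $n(\theta-\hat\theta_n)$, where $\theta$ ranges over all critical points in $\B$,
converges to the set of critical points of $\Phi$, with its cardinality, indices and numbers of
convex and concave kinks.
\end{theorem}

\begin{proof}
\emph{Step 1: location.} Apply \cref{lem:increments} at $\theta^\ast$ to all the samples, and
let $r=\max(T,2\|S\|/\kappa)/n=O_P(n^{-1/2})$. If $r'\ge r$ and $\theta\in\B$ lies within $r'$
of $\theta^\ast$, then the set $\theta-H^{-1}\partial L_n(\theta)$ lies within $3r'/4$ of
$\theta^\ast$. Hence all critical points in $\B$ lie within $r$ of $\theta^\ast$. If $r$ is
below the radius of $\B$, Kakutani's theorem provides one. We define $\hat\theta_n$ on this
event, breaking ties lexicographically.

Let $\phi$ be a bounded continuous function of the restriction of $\Phi_n$ to a fixed ball and
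of its marked critical points. We give it an arbitrary constant value when some critical point
is not regular. Put $\theta_v=\theta^\ast+v/\sqrt n$ and $\square=[0,1]^p$. The set of $v$ with
$n(\hat\theta_n-\theta_v)\in\square$ has volume $n^{-p/2}$, so
\begin{equation}
\E\phi(\Phi_n)=\int n^{p/2}\,\E\bigl[\phi(\Phi_n);\,n(\hat\theta_n-\theta_v)\in\square\bigr]\,dv .
\label{eq:unfold}
\end{equation}
Since $r=O_P(n^{-1/2})$, the region $\|v\|>V$ contributes arbitrarily little for large $V$,
uniformly in $n$.

\emph{Step 2: there is one cluster.} Let $\|v\|\le V$. Split the samples into two halves and
apply \cref{lem:increments} at $\theta_v$ to each. This gives independent pairs $(S_1,T_1)$ and
$(S_2,T_2)$. Put $T=\max(T_1,T_2)$, and let $E$ be the event that $\theta_v+\square/n$ contains
a critical point. Adding the two inequalities \eqref{eq:increments} shows that, on $E$,
\begin{equation}
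\|S_1+S_2\|\le CT,\qquad n\|\theta'-\theta_v\|\le C(T+\|\gamma\|)
\quad\text{for all }\theta'\in\B,\ \gamma\in n\,\partial L_n(\theta').
\label{eq:cluster}
\end{equation}
Condition on one half and apply the first part of \cref{lem:llt} to the other. For $R\ge1$,
this gives
\begin{equation}
n^{p/2}\,\Prob(E,\,T\ge R)\le n^{p/2}\sum_{j=1}^2\Prob\bigl(\|S_1+S_2\|\le CT_j,\,T_j\ge R\bigr)
\le C\sum_{j=1}^2\E[T_j^p;\,T_j\ge R]\le\frac CR .
\label{eq:tight}
\end{equation}
The bound is uniform in $\|v\|\le V$, since the lemma applies along every convergent sequence
of $v$. In particular, the integrand of \eqref{eq:unfold} is bounded.

\emph{Step 3: the local law.} Fix $v$, and let $\Psi_n(u)=n^2[L_n(\theta_v+u/n)-L_n(\theta_v)]$
on a ball of fixed radius $R'$. By \cref{lem:one} and the Poisson limit of the binomial law,
the coordinates of the switching samples converge in total variation to a Poisson process,
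whose points are the kinks of $\omega$ that meet the ball.

Condition on these samples. The others are independent and identically distributed, and smooth
on the ball. Their gradients at $\theta_v$ converge in law to $\xi$, and their mean is
$\nabla L(\theta_v)+O(1/n)=(Hv+o(1))/\sqrt n$. By \cref{lem:llt}, the conditional law of
$g=\nabla\Psi_n(0)$, multiplied by $n^{p/2}$, converges vaguely to $\varphi(Hv)\,dg$. By
Rosenthal's inequality for the second and third derivatives, these samples contribute to
$\Psi_n$ a Hessian within any fixed $\varepsilon$ of $H_0$ on the whole ball, except with
probability $o(n^{-p/2})$. The first part of \cref{lem:llt} lets us integrate over the
conditioning by dominated convergence, because more than $n/2$ samples switch only with
probability $o(n^{-p/2})$.

Define a local functional $\phi_R(\Psi)$ as follows, using only the critical points of $\Psi$
in the ball. It is zero unless $\|\nabla\Psi(0)\|\le CR$ and the lowest critical point $b$ lies
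in $\square$, and it is $\phi(\tau_b\Psi)$ in that case. For $\M$-almost every landscape, no
critical point lies on the boundary of the ball or of $\square$, by \eqref{eq:palm}. Hence
\cref{prop:palm,lem:stable} and the extended continuous mapping theorem give
\begin{equation*}
n^{p/2}\,\E\phi_R(\Psi_n)\longrightarrow\varphi(Hv)\int\phi_R\,d\M .
\end{equation*}

\emph{Step 4: conclusion.} Let $R'$ be a sufficiently large multiple of $R$. By
\eqref{eq:cluster}, $\phi_R(\Psi_n)$ equals the variable integrated in \eqref{eq:unfold}
outside the event $E\cap\{T\ge R\}$, whose contribution is at most $C/R$ by \eqref{eq:tight}.
As $R\to\infty$, we have $\int\phi_R\,d\M\to|\det H|\int\phi\,d\Pi$ by \eqref{eq:factor}. Here
dominated convergence applies because the landscapes with a critical point in $\square$ have
finite measure. Since $\int\varphi(Hv)\,dv=1/|\det H|$, we obtain
$\E\phi(\Phi_n)\to\int\phi\,d\Pi$. The choice $\phi=1$ shows that $\Pi$ has mass one, and the
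indicator of irregularity shows that irregular points occur with vanishing probability.
\end{proof}

When $H_0\succeq0$, the limit is a lower envelope. Each concave kink is the minimum of two
affine functions, so $\Phi$ is a minimum of convex functions, each the sum of a quadratic and a
polyhedral function. Its creases are as large as its slopes. At a local minimum on $k$ kinks,
it rises like a polyhedral cone in $k$ directions and quadratically in the others. In this
form, the second picture of \cite{gerek} holds on the floor.

\subsection{The number of critical points}
\label{sec:count}

Let $N_{ik}$ be the number of critical points of $\Phi$ that have index $i$ and lie on $k$
convex kinks, and let $N_i=\sum_kN_{ik}$. The corresponding counts for $L_n$ in $\B$ converge
in law to these variables.

\begin{theorem}[A determinant formula]\label{thm:count}
Assume (A1)--(A3).
\begin{enumerate}
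\item[(i)] If $H_0\succeq0$, then for all real $\alpha$ and $\beta$,
\begin{equation}
\sum_{i,k}\E N_{ik}\,\alpha^k\beta^i=\frac{\det(H_0+\alpha M_++\beta M_-)}{|\det H|}.
\label{eq:det}
\end{equation}
\item[(ii)] For any $H_0$, the probability that $L_n$ has a local minimum in $\B$ converges.
Its limit is positive if and only if $H_0$ is positive definite on $\ker M_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply \eqref{eq:palm} to $1_\square(b)\phi(\Phi)$ and evaluate the left side with
\eqref{eq:factor}. This gives
\begin{equation}
\E\sum_{b\text{ critical}}\phi(\tau_b\Phi)=\frac1{|\det H|}\int\phi\,dQ .
\label{eq:mean}
\end{equation}
(i) If $H_0\succeq0$ and $J(A)\ne0$, the index is the number of concave kinks. By
\eqref{eq:Q}, the left side of \eqref{eq:det}, multiplied by $|\det H|$, is therefore
\begin{equation*}
\sum_{k=0}^p\frac1{k!}\int J(A)\prod_{j=1}^k\bigl(\alpha(c_j)_++\beta(c_j)_-\bigr)\,d\nu^{\otimes k}.
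\end{equation*}
For $H_0\succ0$, we have $J(A)=\det H_0\,\det(A^\T H_0^{-1}A)$. The last determinant is the
sum of the squared $k\times k$ minors of $H_0^{-1/2}A$. By the integral form of the
Cauchy--Binet formula, the $k$-th term is $\det H_0$ times the sum of the principal $k\times k$
minors of $H_0^{-1/2}(\alpha M_++\beta M_-)H_0^{-1/2}$. Summing over $k$ gives
$\det(H_0+\alpha M_++\beta M_-)$. This identity extends to $H_0\succeq0$ by continuity.

(ii) The limit is $\Pi(N_0\ge1)$. By \eqref{eq:mean}, it is positive exactly when, for some
$k$, a set of positive $\nu^{\otimes k}$-measure consists of convex kinks with independent
normals and $H_0\succ0$ on $A^\perp$. Almost every convex normal is orthogonal to $\ker M_+$,
so $A^\perp\supseteq\ker M_+$ and the condition is necessary. For $k$ equal to the rank of
$M_+$, the convex normals span the range of $M_+$ on a set of positive measure, so it is
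sufficient.
\end{proof}

The criterion in (ii) does not involve the index of $H$. It only asks for convexity in the
directions that move no convex kink, and the final layer provides such convexity.

\begin{corollary}[Saddles hold local minima]\label{cor:saddle}
Let $F=v_0+\sum_ev_e(\ip{w_e}x+b_e)_+$, with each $(w_e,b_e)$ of unit norm and, for
cross-entropy, with the last logit fixed at zero. Suppose that $\rho>0$ everywhere, that
(A1)--(A3) hold, and that $v_e\ne0$ at $\theta^\ast$ for every unit. Then, whatever the index
of $H$, the probability that $L_n$ has a local minimum in $\B$ has a positive limit.
\end{corollary}

\begin{proof}
At each point of each hyperplane, $c=\ip{\nabla_F\ell}{v_e}$ is positive for a set of labels of
positive measure. A direction in $\ker M_+$ therefore satisfies $\ip{\dot w_e}x+\dot b_e=0$ on
the hyperplane of $e$, and the normalization forces $(\dot w_e,\dot b_e)=0$. Thus $\ker M_+$
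consists of directions of the final layer. On these, $H_0$ is positive definite, because the
Hessian of $\ell$ in the free outputs is positive definite and because the constant function
and rectifiers with distinct hyperplanes are linearly independent.
\end{proof}

We call the model well specified, with teacher $\theta^\ast$, if $y$ is drawn from the softmax
of $F(x;\theta^\ast)$, or equals $F(x;\theta^\ast)$ plus independent $N(0,\varsigma^2\Id)$
noise with $\varsigma>0$.

\begin{proposition}[Well-specified models]\label{prop:teacher}
For a well-specified model that satisfies (A1) and (A2), we have $\nabla L(\theta^\ast)=0$ and
$M_+=M_-=:M$, and $H=H_0$ is a positive multiple of the Fisher information. Suppose that it is
invertible. Then (A3) holds for the squared loss. For cross-entropy with nonconstant class
probabilities, (A3) holds after adding almost any constant vector $\beta$ to the logits of the
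model and the teacher. Under (A3),
\begin{equation*}
\E N_0=\det(\Id+H^{-1}M),\qquad\E N_{00}=1 .
\end{equation*}
\end{proposition}

\begin{proof}
The first claims follow from $\E[\nabla_F\ell\mid x]=0$, and the last from \eqref{eq:det}. Let
$\dot F_t(x)$ be the derivative of $F$ in a direction $t\ne0$. For the squared loss,
$\E e^{\mathrm i\ip t\xi}=\E e^{-\varsigma^2\|\dot F_t(x)\|^2/2}<1$.

For cross-entropy, subtract the last logit from all logits, and consider the inputs of positive
density at which no pre-activation vanishes. If $\xi$ is lattice, then for some $t\ne0$ the
number $\ip{p_\beta(x)}{\dot F_t(x)}-\dot F_{t,y}(x)$ is the same modulo $1$ for all $x$ and
$y$, where $p_\beta$ is the softmax. Hence $\dot F_t$ takes values in $\mathbb Z^K$. The map
$t\mapsto\dot F_t$ is injective and independent of $\beta$, so only countably many $t$ qualify.

Fix one of them. The difference $\ip{p_\beta(x)}{\dot F_t(x)}-\ip{p_\beta(x')}{\dot F_t(x')}$
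is analytic in $\beta$. If it is nonconstant for some $x,x'$, it is an integer only on a null
set. Suppose that it is constant for all $x,x'$. Letting $\beta_y\to\infty$, and comparing with
$y=K$, shows that $\dot F_t$ is a constant vector, whose entries are not all equal. Letting
$\beta_y=\beta_{y'}\to\infty$ for $\dot F_{t,y}\ne\dot F_{t,y'}$ shows that $F_y-F_{y'}$ is
constant. Such pairs connect all the classes, so the class probabilities are constant, which
was excluded.
\end{proof}

On average, therefore, the limiting floor has exactly one differentiable minimum, as a smooth
loss does. All the excess comes from minima with conical tips.

\section{Deleting one sample}
\label{sec:deletion}

From here on, $H\succ0$. By \eqref{eq:increments}, $\hat\theta_n$ then minimizes $L_n$ on $\B$
with probability tending to one, and $\Pi$ is the restriction of $Q/\det H$ to
$\{\Phi\ge0\}$. The influence function predicts that deleting a sample with gradient $\xi$
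moves the minimizer by $H^{-1}\xi/n$. This is the scale of the creases, so the prediction has
to be compared with the response of $\Phi$ to a tilt.

\subsection{The law of the displacement}
\label{sec:law}

Let $\Phi$ have the law $\Pi$, and put
\begin{equation*}
G(v)=\max_u\bigl(\ip vu-\Phi(u)\bigr),\qquad U(v)=\arg\max_u\bigl(\ip vu-\Phi(u)\bigr).
\end{equation*}
The function $G$ is convex and non-negative, $G(0)=0$, and $U(v)$ is a subgradient of $G$ at
$v$. Let $\Phi^v=\tau_{U(v)}(\Phi-\ip v\cdot)$ be the tilted landscape seen from its own
minimum. Its functions are
\begin{equation*}
U^v(v')=U(v+v')-U(v),\qquad G^v(v')=G(v+v')-G(v)-\ip{v'}{U(v)} .
\end{equation*}

\begin{theorem}[The influence function is a conditional mean]\label{thm:loo}
Assume (A1)--(A3) and $H\succ0$.
\begin{enumerate}
\item[(i)] For each $v$, the point $U(v)$ is almost surely unique, $\Phi^v$ has the law $\Pi$,
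$\E U(v)=H^{-1}v$ and $\E G(v)=\frac12v^\T H^{-1}v$.
\item[(ii)] The pair $\bigl(\nabla f(\theta^\ast;z_n),\,n(\hat\theta_{n-1}-\hat\theta_n)\bigr)$
converges in law to $(\xi,U(\xi))$, with $\xi$ independent of $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The tilt preserves $\M$, so the tilted landscape is almost surely generic. In the
coordinates \eqref{eq:factor}, the tilt is $(b,\Phi)\mapsto(b+U(v),\Phi^v)$. Since Lebesgue
measure is translation invariant, $\Phi^v$ has the law $\Pi$. The increments
$U((j+1)v)-U(jv)$ thus form a stationary sequence. By \eqref{eq:lln} and \eqref{eq:Q}, $U(v)$
is integrable and $U(jv)/j\to H^{-1}v$ almost surely. The ergodic theorem gives
$\E U(v)=H^{-1}v$, and $G(v)=\int_0^1\ip v{U(tv)}\,dt$ gives the mean of $G$.

(ii) With probability tending to one, $z_n$ does not switch within $n^{-1/4}$ of
$\theta^\ast$, and its gradient there is $\xi_n+o_P(1)$, where
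$\xi_n=\nabla f(\theta^\ast;z_n)$. The function $(n-1)L_{n-1}$ then has a subgradient of norm
$O_P(1)$ at $\hat\theta_n$. By \eqref{eq:unfold}--\eqref{eq:tight}, applied with $n-1$ samples,
$(n-1)(\hat\theta_n-\hat\theta_{n-1})$ is tight. It minimizes a function that equals
$\Phi_{n-1}(u)+\ip{\xi_n}u+o_P(1)$ on compact sets, with $\xi_n$ independent of $\Phi_{n-1}$.
By \cref{thm:limit} and uniqueness, it converges in law to $U(-\xi)$, jointly with $\xi_n$.
Finally, $-U(-v)=U^{-v}(v)$ has the law of $U(v)$.
\end{proof}

\subsection{The displacement in high dimension}
\label{sec:high}

Fix a well-specified model with standard Gaussian inputs, which enter only through a first
layer of $m$ units. Add an independent input $\zeta\sim N(0,\Id_D)$, connected to these units
by $mD$ trainable weights that are zero in the teacher. Up to a rotation of the inputs, every
teacher with a fully connected first layer of $m$ units has this form. Parameter vectors now
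have a first block of fixed dimension and a second block in $\R^m\otimes\R^D$. The normals and
the sample gradient are
\begin{equation*}
a=(a_0,\chi\otimes\zeta),\qquad\xi=(\xi_0,\chi'\otimes\zeta),
\end{equation*}
where $\chi\ne0$ and $\chi'$ are the derivatives of $P^\sigma_e$ and of the loss with respect
to the first-layer pre-activations. The vector $\zeta$ is independent of $(c,a_0,\chi)$ and of
$(\xi_0,\chi')$, whose distributions do not depend on $D$.

We assume that (A2) and (A3) hold for every $D$ and that $\nu(c<0)>0$. Condition (A3) passes
from $D=0$ to all $D$ exactly when $\E\chi'\chi'^\T\succ0$. This holds if each first-layer unit
has kinks with $c\ne0$, because only its own entry of $\chi'$ jumps across them.

In this subsection, constants do not depend on $D$. The matrix $H$ is block diagonal, with the
second block a fixed matrix tensored with $\Id_D$, so its eigenvalues lie in $[1/C,C]$. Also,
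for every unit vector $q$,
\begin{equation}
\int\exp\bigl((c^2+\ip aq^2)/C\bigr)\,d\nu\le C .
\label{eq:subgauss}
\end{equation}
Fix a bounded set of marks $(c,a_0,\chi)$, of positive measure, on which $c<-1/C$ and
$\|\chi\|>1/C$. We call the kinks with these marks selected. A selected kink is the function
$-(\ip wu-t)_+$, with $w=\sgn(s)|c|a$ and $t=|cs|$. The pairs $(t,w)$ of $\omega$ have an
intensity $\lambda\,dt\,\Prob(dw)$ on $t>0$, with a constant $\lambda>0$. Below, $w$ denotes a
vector with this symmetric law, independent of $\Phi$.

\begin{lemma}[Upper bounds]\label{lem:upper}\leavevmode
\begin{enumerate}
\item[(a)] There is a variable $T\ge1$ with $\E T^2\le C$ such that
$\|U(v)\|\le TD+C\|v\|$ for all $v$.
\item[(b)] For fixed $B$, the sum of $w_jw_j^\T$ over the selected kinks of $\Phi$ with
$t_j\le BD$ has mean operator norm at most $C_BD$.
\item[(c)] We have $\E\ip w{U(w)}^2\le CD^2$.
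\end{enumerate}
\end{lemma}

\begin{proof}
Under $\Pi$ the kinks through the origin are convex, so $\Phi\ge\Phi_\omega$. By \eqref{eq:Q},
the $\Pi$-probability of an event that concerns $\omega$ is at most
$\det(\Id+H^{-1}M)\le e^{CD}$ times its Poisson probability.

(a) The functions $\Lambda_\pm=\sum_j(c_j)_\pm h_j$ are convex and non-negative, and both have
the Poisson mean $\frac12u^\T Mu$. For $\|u\|\le4r$ and $|\vartheta|\le1/C$, the exponential
formula for Poisson sums and \eqref{eq:subgauss} give
\begin{equation*}
\log\E\exp\bigl(\vartheta[\Lambda_\pm(u)-\E\Lambda_\pm(u)]/r\bigr)\le C\vartheta^2r .
\end{equation*}
Take an $\eta r$-net of the ball of radius $4r$ with at most $(9/\eta)^p$ points, where
$\eta\le1$. Except with probability $4(9/\eta)^pe^{-\eta^2r/C}$, both functions are within
$\eta r^2$ of their mean on the net. The convex hull of the net contains the ball of radius
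$3r$. The functions are then at most $Cr^2$ there, and $Cr$-Lipschitz on the ball of radius
$2r$. Hence $|\Lambda_+-\Lambda_-|\le C\eta r^2$ on the ball of radius $r$. For a small fixed
$\eta$, this gives $\Phi_\omega(u)\ge\kappa\|u\|^2/4$ for $r/2\le\|u\|\le r$. Summing over
dyadic $r$, we find that $\Phi(u)\ge\kappa\|u\|^2/4$ for all $\|u\|\ge tD$, except with
$\Pi$-probability $e^{CD-tD/C}$. The claim follows from $\Phi(U(v))\le\ip v{U(v)}$.

(b) For a unit vector $q$, the Poisson mean of $\exp(\sum_j\ip{w_j}q^2/C)$ is at most
$e^{C_BD}$. A $\frac14$-net of the unit sphere with $9^p$ points shows that the norm exceeds
$tD$ with $\Pi$-probability at most $e^{C_BD-tD/C}$.

(c) Let $\bar U(v)=\E_ZU(v+\sqrt DZ)$, where $Z\sim N(0,\Id_p)$ is averaged out with $\Phi$
fixed. This is the gradient of a smooth convex function, so $R(v)=\nabla\bar U(v)\succeq0$.
Gaussian integration by parts gives $\tr R(0)=D^{-1/2}\,\E_Z\ip Z{U(\sqrt DZ)}$. By (a), both
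$\tr R(0)$ and $\|\bar U(0)\|$ are at most $CTD$. Now
\begin{equation*}
\ip w{U(w)}=\ip w{U(w)-\bar U(w)}+\ip w{\bar U(0)}+\int_0^1w^\T R(tw)\,w\,dt .
\end{equation*}
Given $w$, \cref{thm:loo}(i) shows that $U(w)-\bar U(w)$ has the law of $-\bar U(0)$, and that
$R(tw)$ has the law of $R(0)$. Since $\E\ip wq^4\le C$ for unit vectors $q$, each of the three
terms has $L^2$ norm at most $CD$.
\end{proof}

\begin{theorem}[Failure of the influence function]\label{thm:chaos}
In this setting, there are $\delta,C>0$ such that, for all large $D$,
\begin{equation*}
\Prob\bigl(\|U(\xi)\|\ge\delta D^{3/4}\bigr)\ge\delta,\qquad
\E\|U(\xi)\|^2\le CD^2,\qquad\E\|H^{-1}\xi\|^2\le CD .
\end{equation*}
\end{theorem}

The exponent has a simple origin. The predicted displacement crosses about $D^{1/2}$ concave
kinks. Each crossing adds a displacement of length $D^{1/2}$, and these are nearly orthogonal.
The proof avoids following the crossings one by one.

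\begin{proof}
The upper bounds follow from \cref{lem:upper}(a) and $\E\|\xi\|^2\le CD$. If the lower bound
fails, then $U(\xi)=o_P(D^{3/4})$ along a sequence of $D$, to which we restrict. Call a random
vector $V$, independent of $\Phi$, mild if $U(V)=o_P(D^{3/4})$. By \cref{thm:loo}(i), sums and
differences of mild vectors are mild, however they are coupled. Conditioning $V$ on an event of
probability bounded below also preserves mildness.

\emph{Step 1: Gaussian tilts are mild.} Take the sum of $m$ independent copies of $\xi$, and
condition it on $\sum_i\chi_i'\chi_i'^\T\succeq\varepsilon\Id$. This event has positive
probability for a small fixed $\varepsilon$, so the result is mild. Given the
$(\xi_{0,i},\chi'_i)$, its second block is Gaussian with covariance at least
$\varepsilon\Id$. If $V$ is a centred Gaussian vector in the second block with covariance at
most $\varepsilon\Id$, the conditioned sum therefore has the law of both $V'+V$ and $V'-V$, for
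some $V'$ independent of $V$. Hence $2V$ is mild. Taking multiples, every centred Gaussian
vector in the second block with bounded covariance is mild.

\emph{Step 2: a fixed vector $v_0$ in the first block is mild.} For a unit vector $q$ in that
block, $\ip q{U(v_0)}\le G(v_0+q)$, whose mean is bounded. The first block of $U(v_0)$ is thus
$O_P(1)$. Let $V$ be standard Gaussian in the second block, and choose $1\le r=o(D^{3/4})$ with
$\Prob(\|U(V)\|>r)\to0$. With probability tending to one, $\Phi$ is such that
$\|U(V)\|\le r$ and $\|U^{v_0}(V)\|\le r$ on a set of $V$ of Gaussian measure at least $3/4$.
Write
\begin{equation*}
\ip V{U(v_0)}=\bigl[G(v_0+V)-G(V)\bigr]-\bigl[G^{v_0}(V)-G(V)\bigr]-G(v_0).
\end{equation*}
By convexity, the first bracket lies between $\ip{v_0}{U(V)}$ and $\ip{v_0}{U(v_0+V)}$. On the
good set, it therefore stays in an interval of length $2r\|v_0\|+\ip{v_0}{U(v_0)}$. The second
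bracket agrees on this set with a $2r$-Lipschitz function of $V$, obtained by restricting both
maxima to $\|u\|\le r$. By the Gaussian Poincar\'e inequality, that function is within $4r$ of
its mean with probability at least $3/4$. Given $\Phi$, the Gaussian variable $\ip V{U(v_0)}$
thus lies in an interval of length $O_P(r)$ with probability at least $1/2$. Its standard
deviation, the norm of the second block of $U(v_0)$, is $O_P(r)$.

Let $v\sim N(0,\Id_p)$ be independent of $w$ and $\Phi$. Conditioning on the first blocks and
the marks, whose laws do not depend on $D$, we conclude that $v$, $w$ and $v+w$ are mild.

\emph{Step 3: a mixed difference of $G$ is large.} Put
\begin{equation*}
Y(x)=\ip w{U(x+w)-U(x)}\ge0,\qquad\Delta(x)=G(x+w)-G(x)-G(w).
\end{equation*}
We have $\E Y(0)=\E\,w^\T H^{-1}w\ge D/C$. By \cref{lem:upper}(c) and the Paley--Zygmund
inequality, the event $\mathcal Y=\{\eta D\le Y(0)\le D/\eta\}$ has probability at least $\eta$
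for some constant $\eta\in(0,1)$.

If $x$ is a function of $w$, then $U(x+v)-U(x)$ is independent of $w$ and has the law of
$U(v)$. Therefore
\begin{equation}
\ip w{U(x+v)-U(x)}=o_P(D),
\label{eq:cross}
\end{equation}
uniformly in the choice of $x$. Let $\alpha=D^{-1/2}$ and $0\le t\le\alpha$. The difference
$Y(tw)-Y(0)=\ip w{U^w(tw)}-\ip w{U(tw)}$ involves two non-negative terms of mean at most
$C\sqrt D$. With \eqref{eq:cross}, this gives $Y(v+tw)=Y(0)+o_P(D)$, uniformly in $t$. By
Fubini's theorem, with probability tending to one, $Y(v+tw)\ge Y(0)-\eta D/2$ for at least half
of the $t\in[0,\alpha]$. On $\mathcal Y$, we then have
\begin{equation*}
\Delta(v+\alpha w)-\Delta(v)=\int_0^\alpha Y(v+tw)\,dt\ge\frac\eta4\sqrt D ,
\end{equation*}
so $|\Delta|\ge\eta\sqrt D/8$ at $v$ or at $v+\alpha w$. Given $w$, the density of the law of
$v+\alpha w$ with respect to that of $v$ has second moment $e^{\|w\|^2/D}$, which is bounded
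with probability tending to one. By the Cauchy--Schwarz inequality, the event
$\mathcal Y\cap\{|\Delta(v)|\ge\eta\sqrt D/8\}$ has probability bounded below.

The map $(\Phi,w,v)\mapsto(\Phi^w,-w,v)$ preserves the joint law, fixes $Y(0)$ and changes the
sign of $\Delta(v)$. We may therefore drop the absolute value. Also $0\le G(w)\le Y(0)$, and
$\ip w{U(v+w)}=Y(0)+o_P(D)$ by \eqref{eq:cross}. For some $r=o(D^{3/4})$, the inequalities
\begin{equation}
\Delta(v)\ge\frac\eta8\sqrt D,\qquad G(w)\le\frac D\eta,\qquad
\ip w{U(v+w)}\ge\frac\eta2D,\qquad\|U(v+w)\|\le r
\label{eq:good}
\end{equation}
thus hold together with probability bounded below.

\emph{Step 4: too many kinks are crossed.} Let $B=2/\eta$, and let
\begin{equation*}
\Xi=\sum_j\frac{\ip{w_j}{U(v)}^2}{\|U(v)\|^2},
\end{equation*}
summed over the selected kinks with $t_j\le BD$, with $0/0=0$. By \cref{lem:upper}(b),
$\E\Xi\le CD$. We bound this mean below with the Mecke formula for the process $\omega$ in
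\eqref{eq:Q}. Adding a kink $(t,w)$ turns $\Phi$ into $\min(\Phi,\Phi-\ip w\cdot+t)$. This
function is non-negative exactly when $\Phi\ge0$ and $t\ge G(w)$. After the tilt by $v$, its
minimum value is $\min(-G(v),\,t-G(v+w))$, so its minimizer is $U(v+w)$ whenever
$t<G(v+w)-G(v)=G(w)+\Delta(v)$. Hence
\begin{equation*}
\E\Xi\ge\lambda\,\E\int_0^{BD}1\{G(w)<t<G(w)+\Delta(v)\}\,
\frac{\ip w{U(v+w)}^2}{\|U(v+w)\|^2}\,dt\ge\frac{D^{5/2}}{Cr^2},
\end{equation*}
by \eqref{eq:good}. Since $r^2=o(D^{3/2})$, this contradicts $\E\Xi\le CD$.
\end{proof}

By \cref{thm:loo}, $H^{-1}\xi$ is the best mean-square predictor of $U(\xi)$ from $\xi$. No
damping or rescaling of the influence function can therefore account for more than a fraction
$O(D^{-1/2})$ of $\E\|U(\xi)\|^2$. Since $H$ is well conditioned, the same orders hold in the
Fisher metric, so the error also affects the function that the network computes.

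\section{Illustrations}
\label{sec:examples}

The count is explicit for one rectified unit $(\ip wx)_+$ with $x\sim N(0,\Id_d)$ and
$\theta=w$. The normal of a kink is $a=x$, and $\nu$ has mass $1/(\sqrt{2\pi}\|w\|)$. All the
matrices are multiples of the identity on $w^\perp$, and $M_\pm w=0$. In both examples,
$\ip t\xi$ has an absolutely continuous part for every $t\ne0$, so $\xi$ is nonlattice.

\paragraph{Cross-entropy} Take two classes with the logits $(\ip wx)_+$ and $0$, and labels
drawn from the model at some $w\ne0$. Then $c=\pm\frac12$ with equal probabilities. With $s$
the logistic function,
\begin{equation*}
\E N_0=(1+\lambda)^{d-1},\qquad
\lambda=\Bigl(4\int_0^\infty s'(t)\,e^{-t^2/(2\|w\|^2)}\,dt\Bigr)^{-1}>\frac12 .
\end{equation*}
\Cref{thm:chaos} applies to this model with $D=d-1$.

\paragraph{From a minimum to a saddle} Take the squared loss and
$y=(x_1)_++\alpha(1-x_1^2/2)+\varsigma Z$, with $Z$ standard Gaussian. The first coordinate
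vector is a critical point for every $\alpha$, with $H_0=\Id/2$ and $c=-\alpha-\varsigma Z$. It
is a minimum for $\alpha<\sqrt{\pi/2}$ and a saddle of index $d-1$ for $\alpha>\sqrt{\pi/2}$.
In both cases,
\begin{equation*}
\E N_0=\Biggl(\frac{\sqrt{\pi/2}+\E(\varsigma Z-\alpha)_+}{|\sqrt{\pi/2}-\alpha|}\Biggr)^{d-1}.
\end{equation*}
For $\alpha=0$ this is $(1+\varsigma/\pi)^{d-1}$. For $\sqrt{\pi/2}<\alpha<\sqrt{2\pi}$, a
saddle with only one stable direction holds exponentially many local minima on average.

\section{Discussion and conclusion}
\label{sec:discussion}

Additional samples shrink the creases of a rectifier loss, and they shrink the floor of the
basin at the same rate. The floor therefore keeps a nontrivial shape, which is determined by
$H_0$ and the kink measure $\nu$. Its wells are only of depth $n^{-2}$, and they are narrow
compared with the statistical error $n^{-1/2}$. They matter for questions at the scale of one
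sample, such as the count of local minima and the effect of a deletion.

The results hold for a fixed number of parameters as $n\to\infty$, at critical points that are
nondegenerate once the symmetries are removed. Networks that interpolate their data are not
covered, and networks with hidden symmetries \cite{grigsby} are covered only on slices where
the Hessian is invertible. \Cref{thm:count} gives the means of the limit law. For the means at
finite $n$, it yields only an asymptotic lower bound, by Fatou's lemma. \Cref{thm:chaos}
concerns exact minimizers, and a descent method restarted from the trained point may stop in a
nearer well. Two questions remain open. The first is the true order of the displacement between
$D^{3/4}$ and $D$. We expect $D$, since each crossing of a concave kink causes further
crossings. The second is the regime in which $n$ and the dimension grow in proportion.

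\end{document}
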